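\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ebar}{\bar{\mathbb{E}}_1}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sg}{\mathcal{S}_{\gamma}}

\begin{document}

\title{A Short Proof of Optimality for Change Detection with an Empirical Distribution and a Universal Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malik and Bansal studied a Cumulative Sum (CUSUM) test in which an empirical distribution replaces the pre-change distribution and a universal code replaces the post-change distribution. Their main theorem states that its delay is asymptotically $1+\kappa$ times the optimum, for arbitrarily small $\kappa>0$. We give a short proof. On every sample path, the test stops between two tests that know the pre-change distribution and have slightly different drift penalties. We also prove, from elementary inequalities, everything needed about those two tests and about the optimal delay. The argument allows the training length to grow arbitrarily slowly, and it extends to $\kappa=0$.
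\end{abstract}

\section{Introduction}
A change detector has to react quickly to a change in distribution while rarely raising a false alarm. When the distributions before and after the change are known, the standard detector is Page's CUSUM test \cite{page}. Lorden \cite{lorden} proved that it is asymptotically minimax, and Lai \cite{lai} extended this theory to general dependent observations.

Jacob and Bansal \cite{jacob} dispensed with the post-change distribution by using the length function of a universal code. Malik and Bansal \cite{malik} then replaced the pre-change distribution by the empirical distribution of a training block. The asymptotic optimality of the resulting test is their main result \cite[Theorem IV.4]{malik}. Gulaguli, Singh and Bansal \cite{gulaguli} carried the same proof over to Markov sources. More recently, Saha and Ramdas \cite{saha} treated two unknown distributions without a training block. They use a different test and measure delay at late change points, rather than in Lorden's worst case.

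The proof in \cite{malik,gulaguli} rebuilds the theory of \cite{jacob} around the estimated distribution. It introduces an auxiliary one-sided test and bounds its error probability by separating good and bad training blocks. It obtains the termination and the mean duration of that test by adapting arguments of \cite{jacob}, and then applies two theorems of Lorden. Finally, it lets the training length grow in an asymptotic formula derived for a fixed training block.

In this paper we observe that \emph{an error in the pre-change distribution has no more effect than a small change in the drift penalty}. This gives a pathwise comparison with tests that involve no estimation (Lemma \ref{lem:sandwich}), and the theorem follows by squeezing. The auxiliary test and the interchange of limits both disappear. The starting point is \cite[Lemma III.1]{malik}, where a one-sided bound on the estimation error is used inside a false-alarm calculation. We use the bound in both directions and apply it to the stopping times themselves.

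The remaining ingredients are known, but we give each a short proof, so that no result on change detection is assumed. The tools are the inequalities of Kraft, H\"older and Markov, the law of large numbers, and Fatou's lemma.

\section{Preliminaries}
Logarithms are to base $2$. Let $\mu_0$ and $\mu_1$ be the pre-change and post-change distributions on a finite alphabet $\X$. The same symbols denote their product measures on words $u\in\X^{\ell}$, and $|u|=\ell$ is the length of $u$. As is implicit in \cite{malik}, the divergence
\[
D=D(\mu_1\|\mu_0)=\sum_{a\in\X}\mu_1(a)\log\frac{\mu_1(a)}{\mu_0(a)}
\]
satisfies $0<D<\infty$. A letter with $\mu_0(a)=0$ then never occurs, and we delete it from $\X$.

Let $L$ be the length function of any strongly universal prefix code for a class of memoryless sources containing $\mu_1$. Thus, for every $\ell\ge1$,
\begin{gather}
\sum_{u\in\X^{\ell}}2^{-L(u)}\le1, \label{eq:kraft}\\
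L(u)\le-\log\mu_1(u)+R_{\ell}\quad(u\in\X^{\ell}), \label{eq:univ}
\end{gather}
where $R_{\ell}=o(\ell)$.

The training symbols $X_1,X_2,\ldots$ are i.i.d.\ with distribution $\mu_0$. A detector sees a block $X_1^{n_0}$ of them and then monitors $Y_1,Y_2,\ldots$. All these symbols are independent. Under $\PP_m$, $m\ge1$, the symbol $Y_i$ has distribution $\mu_0$ for $i<m$ and $\mu_1$ for $i\ge m$. Under $\PP_0$ there is no change. For a stopping time $S\ge1$ of the monitored sequence, Lorden's delay is
\[
\Ebar(S)=\sup_{m\ge1}\,\max_{y_1^{m-1}}\,\E_m\big[(S-m+1)^+\mid Y_1^{m-1}=y_1^{m-1}\big].
\]
It is monotone in $S$. If $S$ also uses a training block, we write $\Ebar(S\mid x_1^{n_0})$ for its delay when the block is fixed, and $\Ebar(S)$ for the maximum over blocks. Unused training symbols play no role, so $\Ebar(S\mid x_1,x_2,\ldots)=\Ebar(S\mid x_1^{n_0})$. Let $\Sg$ be the class of stopping times with $\E_0(S)>\gamma$.

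We use the following \emph{geometric bound} twice. Let $\tau$ be a waiting time and $w$ a positive integer. If $\PP(\tau>(j+1)w)\le(1-p)\PP(\tau>jw)$ for some $p>0$ and all $j\ge0$, then
\begin{equation}
\E(\tau)\le w\sum_{j\ge0}\PP(\tau>jw)\le\frac{w}{p}. \label{eq:geo}
\end{equation}

\subsection{Previous Work}
Each test below assigns a score to words. Given a threshold $\eta>0$, it stops at the first $n$ for which some window $Y_k^n$, $1\le k\le n$, has score at least $\log\eta$.

\textbf{Page's CUSUM Test} (Test 1, \cite{page}): The score of $u$ is $\log\mu_1(u)-\log\mu_0(u)$.

\textbf{Jacob--Bansal--Page CUSUM Test} (Test 2, \cite{jacob}): For a real penalty $\theta$, the score of $u$ is
\begin{equation}
-L(u)-\log\mu_0(u)-\theta|u|. \label{eq:score2}
\end{equation}
We denote the stopping time by $T_{\theta}(\eta)$.

For $0<\theta<D$, Lemma \ref{lem:arl} and Theorem \ref{th:delay} below are the results of \cite{jacob} on Test 2, as quoted in \cite{malik}.

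\section{Modified CUSUM Test}

\subsection{Estimation of Pre-Change Distribution}
Let $\hat\mu_0(a)$ be the relative frequency of $a$ in $X_1^{n_0}$, and put
\[
\varepsilon=\max_{a\in\X}\left|\log\frac{\hat\mu_0(a)}{\mu_0(a)}\right|\in[0,\infty].
\]
By the strong law of large numbers, $\varepsilon\to0$ almost surely as $n_0\to\infty$.

\subsection{Test 3}
The test of Malik and Bansal, with penalty $\lambda$, has score
\begin{equation}
-L(u)-\log\hat\mu_0(u)-\lambda|u|, \label{eq:score3}
\end{equation}
which is $+\infty$ if $\hat\mu_0(u)=0$. We denote its stopping time by $M_{\lambda}(\eta)$.

The window $Y_k^n$ is thus charged $(n-k+1)\lambda$. This is the rule analysed in \cite{malik}, where a one-sided test is restarted at every $k$. The displayed definitions there print $n\lambda$, and Remark \ref{rem:penalty} shows that they cannot be meant literally.

The next lemma is all that we need to know about the effect of estimation.

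\begin{lemma}\label{lem:sandwich}
If $\theta\le\lambda-\varepsilon$ and $\lambda+\varepsilon\le\theta'$, then for every $\eta$ and every monitored sequence,
\[
T_{\theta}(\eta)\le M_{\lambda}(\eta)\le T_{\theta'}(\eta).
\]
\end{lemma}
\begin{proof}
Summing over the letters of $u$ gives $|\log\hat\mu_0(u)-\log\mu_0(u)|\le\varepsilon|u|$. Hence the score \eqref{eq:score3} is at most the score \eqref{eq:score2} with penalty $\theta$, and at least that with penalty $\theta'$. A test with larger scores stops no later.
\end{proof}

It remains to study $T=T_{\theta}(\eta)$ for a fixed $\theta$. Let $A_{\ell}$ be the set of words of length $\ell$ whose score \eqref{eq:score2} is at least $\log\eta$. Each $u\in A_{\ell}$ has $\mu_0(u)\le2^{-L(u)-\theta\ell}/\eta$, so \eqref{eq:kraft} gives
\begin{equation}
\mu_0(A_{\ell})\le2^{-\theta\ell}/\eta. \label{eq:small}
\end{equation}
This use of Kraft's inequality comes from \cite{ziv,jacob}.

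\subsection{Behaviour Under Pre-Change Distribution}
The following argument is a counting form of Lorden's false-alarm bound \cite{lorden}; compare \cite{shin}.

\begin{lemma}\label{lem:arl}
For $\theta>0$, we have $\E_0(T_{\theta}(\eta))\ge\eta(2^{\theta}-1)$.
\end{lemma}
\begin{proof}
We may assume that $T<\infty$ almost surely. Then, for some $k\le T$ and some $\ell$, the window $Y_k^{k+\ell-1}$ lies in $A_{\ell}$. For fixed $k$ and $\ell$ this window is independent of the event $\{T\ge k\}$, which is determined by $Y_1^{k-1}$. By the union bound and \eqref{eq:small},
\[
1\le\sum_{k\ge1}\PP_0(T\ge k)\sum_{\ell\ge1}\mu_0(A_{\ell})\le\frac{\E_0(T)}{\eta(2^{\theta}-1)}.\qedhere
\]
\end{proof}

\subsection{Behaviour Under Post-Change Distribution}
One inequality supplies the lower bounds on delay, both for $T$ and for arbitrary stopping times. It is the standard H\"older form of the strong converse to Stein's lemma; see, for example, \cite{cheng}.

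\begin{lemma}\label{lem:holder}
For each $D'>D$ there is an $s>0$ such that, for all $\ell$ and all $A\subseteq\X^{\ell}$,
\[
\mu_1(A)\le\big(2^{\ell D'}\mu_0(A)\big)^{s}.
\]
\end{lemma}
\begin{proof}
Let $\rho=\mu_1/\mu_0$ and $\phi(t)=\sum_{a\in\X}\mu_0(a)\rho(a)^{1+t}$. At $t=0$ the function $\log\phi$ has value $0$ and derivative $D$. So $\phi(t)\le2^{tD'}$ for some $t>0$. By H\"older's inequality,
\[
\mu_1(A)=\sum_{u\in A}\mu_0(u)\rho(u)\le\mu_0(A)^{\frac{t}{1+t}}\,\phi(t)^{\frac{\ell}{1+t}}.
\]
Take $s=t/(1+t)$.
\end{proof}

\begin{theorem}\label{th:delay}
For each real $\theta<D$, as $\eta\to\infty$,
\[
\Ebar(T_{\theta}(\eta))\sim\frac{\log\eta}{D-\theta}.
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} We use disjoint blocks, as in \cite{lai}. Fix $0<c<D-\theta$ and let $w=\lceil(\log\eta)/c\rceil$. By \eqref{eq:univ}, the set $A_w$ contains every $u\in\X^w$ with
\[
\frac1w\log\frac{\mu_1(u)}{\mu_0(u)}\ge\theta+c+\frac{R_w}{w}.
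\]
Since $\theta+c<D$, the weak law of large numbers gives $\mu_1(A_w)\to1$. Cut the symbols from the change point onwards into blocks of length $w$. Whatever precedes it, each block lies in $A_w$ with probability $\mu_1(A_w)$, and in that case the test has stopped by the end of the block. By \eqref{eq:geo},
\[
\Ebar(T)\le w/\mu_1(A_w)\sim(\log\eta)/c.
\]
Now let $c\uparrow D-\theta$.

\emph{Lower bound.} Fix $c>D-\theta$ and $D'\in(D,\theta+c)$, and let $w=\lfloor(\log\eta)/c\rfloor$, so that $\eta\ge2^{wc}$. For $\ell\le w$, Lemma \ref{lem:holder} and \eqref{eq:small} give
\[
\mu_1(A_{\ell})\le\big(2^{\ell(D'-\theta)}/\eta\big)^{s}\le2^{-sw(\theta+c-D')}.
\]
There are at most $w^2$ windows in $Y_1^w$, so
\[
\PP_1(T\le w)\le w^2\,2^{-sw(\theta+c-D')}\to0.
\]
Hence $\Ebar(T)\ge\E_1(T)\ge w\,\PP_1(T>w)\sim(\log\eta)/c$. Now let $c\downarrow D-\theta$.
\end{proof}

\section{Performance Bounds}
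We first identify the optimal delay, which is due to Lorden \cite{lorden}. A test with small delay has a fair chance of stopping in each block after a change, and by Lemma \ref{lem:holder} it then has some chance of doing so without a change. This blockwise change of measure is in the spirit of \cite{lai}, and a qualitative version of the iteration below appears in \cite[Section 2]{ramdas}. The strong converse is used to bound delay in \cite{fanizza}.

\begin{theorem}[Lorden]\label{th:lorden}
As $\gamma\to\infty$,
\[
\inf_{S\in\Sg}\Ebar(S)\sim\frac{\log\gamma}{D},
\]
whether or not the stopping times may use a training block.
\end{theorem}
\begin{proof}
For $0<\theta<D$, Lemma \ref{lem:arl} puts $T_{\theta}(2\gamma/(2^{\theta}-1))$ in $\Sg$. Applying Theorem \ref{th:delay} and then letting $\theta\downarrow0$ gives the upper bound.

For the lower bound, take $D'>D$ and $s$ as in Lemma \ref{lem:holder}. Let $S$ have finite delay and put $w=\lceil\Ebar(S)\rceil$. Fix any $m$ and any history before time $m$, including the training block, on which $S\ge m$. Let $A\subseteq\X^w$ be the set of continuations on which $S$ stops within the next $w$ symbols. Markov's inequality under $\PP_m$ gives $1-\mu_1(A)\le w/(w+1)$. Lemma \ref{lem:holder} then gives
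\[
\mu_0(A)\ge(w+1)^{-1/s}\,2^{-wD'}.
\]
This holds for every such history, so \eqref{eq:geo} yields
\begin{equation}
\E_0(S)\le w\,(w+1)^{1/s}\,2^{wD'}. \label{eq:converse}
\end{equation}
For $S\in\Sg$ we obtain $\log\gamma<wD'+(1+1/s)\log(w+1)$. Thus $w\ge(1-o(1))(\log\gamma)/D'$, uniformly in $S$. Now let $D'\downarrow D$.
\end{proof}

We can now prove the main theorem of \cite{malik}. Fix $\kappa>0$ and put $\lambda_{\kappa}=\kappa D/(1+\kappa)$. Let $n_0=n_0(\gamma)$ tend to infinity with $\gamma$, at any rate. Let $\lambda$ and $\eta$ be functions of $\gamma$ and $X_1^{n_0}$ such that, almost surely as $\gamma\to\infty$,
\begin{equation}
\lambda\to\lambda_{\kappa},\quad \log\eta\sim\log\gamma,\quad \liminf\frac{\eta}{\gamma}>\frac{1}{2^{\lambda_{\kappa}}-1}. \label{eq:tuning}
\end{equation}
The simplest such choice is $\lambda=\lambda_{\kappa}$ and $\eta=2\gamma/(2^{\lambda}-1)$. The choice made in \cite{malik} is
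\[
\lambda=D(\mu_1\|\hat\mu_0)-\frac{D}{1+\kappa},\quad
\eta=\gamma\Big(1+\frac{1}{2^{\lambda-\log\beta}-1}\Big),
\]
where $\beta\to1$ as $n_0\to\infty$. It also satisfies \eqref{eq:tuning}, because $|D(\mu_1\|\hat\mu_0)-D|\le\varepsilon$. On training blocks where these formulas do not give $\log\beta<\lambda<\infty$, any values may be used.

\begin{theorem}[Malik and Bansal]\label{th:main}
Under \eqref{eq:tuning}, the stopping time $M=M_{\lambda}(\eta)$ belongs to $\Sg$ for all large $\gamma$, and as $\gamma\to\infty$,
\begin{equation}
\Ebar(M\mid x_1,x_2,\ldots)\sim(1+\kappa)\inf_{S\in\Sg}\Ebar(S)\quad\text{a.s. }[\mu_0]. \label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
Almost every training sequence $x=(x_1,x_2,\ldots)$ satisfies \eqref{eq:tuning} and $\varepsilon\to0$. Fix such an $x$. Then $\lambda$ and $\eta$ are deterministic functions of $\gamma$, and the law of the monitored sequence is unchanged. Take $0<\theta<\lambda_{\kappa}<\theta'<D$. For all large $\gamma$, Lemma \ref{lem:sandwich} gives
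\begin{equation}
T_{\theta}(\eta)\le M\le T_{\theta'}(\eta). \label{eq:squeeze}
\end{equation}
By Theorem \ref{th:delay} and $\log\eta\sim\log\gamma$,
\begin{equation}
\frac{1-o(1)}{D-\theta}\le\frac{\Ebar(M\mid x)}{\log\gamma}\le\frac{1+o(1)}{D-\theta'}. \label{eq:ratio}
\end{equation}
Letting $\theta,\theta'\to\lambda_{\kappa}$ shows that the middle term tends to $1/(D-\lambda_{\kappa})=(1+\kappa)/D$. With Theorem \ref{th:lorden}, this is \eqref{eq:main}.

Next, \eqref{eq:squeeze} and Lemma \ref{lem:arl} give $\E_0(M\mid x)\ge\eta(2^{\theta}-1)$ for large $\gamma$. Letting $\theta\uparrow\lambda_{\kappa}$ and using \eqref{eq:tuning}, we get
\begin{equation}
\liminf_{\gamma\to\infty}\E_0(M\mid x)/\gamma>1. \label{eq:condarl}
\end{equation}
Average over $x$. Fatou's lemma gives $\liminf\E_0(M)/\gamma>1$ along every sequence $\gamma\to\infty$. Hence $M\in\Sg$ for all large $\gamma$.
\end{proof}

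The proof gives more than the statement in \cite{malik}. There, $n_0$ is taken so large that an inaccurate training block has probability at most $1/\gamma$, whereas here $n_0\to\infty$ suffices. Moreover, \eqref{eq:condarl} shows that the false-alarm constraint eventually holds conditionally on almost every training sequence. The factor $1+\kappa$ can also be removed, with parameters that depend on neither distribution.

\begin{corollary}
Let $n_0\to\infty$ as $\gamma\to\infty$, and take
\[
\lambda=\max\{n_0^{-1/3},\,1/\log\gamma\},\qquad \eta=\frac{2\gamma}{2^{\lambda/2}-1}.
\]
Then the conclusions of Theorem \ref{th:main} hold with $\kappa=0$.
\end{corollary}
\begin{proof}
Here $\lambda\to0$ and $\log\eta=\log\gamma+O(\log\log\gamma)$. So \eqref{eq:squeeze} and \eqref{eq:ratio} hold for any $\theta<0<\theta'<D$, which gives \eqref{eq:main}. Chebyshev's inequality for each letter frequency gives $\PP_0(\varepsilon>\lambda/2)=O(1/(n_0\lambda^2))\to0$. When $\varepsilon\le\lambda/2$, Lemmas \ref{lem:sandwich} and \ref{lem:arl} give $\E_0(M\mid x)\ge\E_0(T_{\lambda/2}(\eta))\ge2\gamma$. Thus $\E_0(M)\ge(2-o(1))\gamma$.
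\end{proof}

\begin{remark}\label{rem:penalty}
Suppose that every window ending at $n$ were charged $n\lambda$, and call the resulting stopping time $M'$. Arguing as for \eqref{eq:small} and summing over windows gives
\[
\PP_0(M'<\infty\mid x)\le\frac1\eta\sum_{n\ge1}n\,2^{-n(\lambda-\varepsilon)}.
\]
Under \eqref{eq:tuning}, the right side is almost surely less than $1$ for large $\gamma$. Then $\E_0(M'\mid x)=\infty$, and \eqref{eq:converse} forces $\Ebar(M'\mid x)=\infty$. The $n\lambda$ printed in \cite{malik} must therefore be read as $\lambda$ times the window length.
\end{remark}

\section{Conclusion and Future Work}
We proved the Malik--Bansal theorem by placing their test between two tests that know the pre-change distribution. The training data enter only through the number $\varepsilon$, and the code only through \eqref{eq:kraft} and \eqref{eq:univ}. Our results are first-order statements. It would be useful to determine how the second-order term of the delay depends on the training length and the redundancy of the code. Another question is what should replace Lemma \ref{lem:sandwich} on infinite alphabets, where the empirical distribution need not have a small relative error.

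\end{document}
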